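# The Price of Global Convergence: Sharp Speed Limits for Division-Free Iterations and the Generalized Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast an iteration built from additions and multiplications can be if it has to converge from every starting point. Its constants are assumed to be real algebraic numbers, and iterations that end exactly in finitely many steps are set aside. We prove that, in any number of variables, the order of convergence is one at almost every starting point. If the iteration has $N$ variables and a fixed point, then $k$ steps give only $O(k^N)$ correct digits in the worst case near that point, and the exponent $N$ is attained. For the Moore–Penrose inverse, a method that stores $s$ convergent matrices gives only $O(k^s)$ digits in the worst case, for algebraic data apart from finitely many exceptional singular values. We construct a method that attains this rate for every matrix of norm at most one, of any rank, and from every start. Using a recent theorem of Hu, we also show that global convergence without division costs a power of the condition number, where Newton's iteration needs a logarithm.

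**Keywords:** Generalized inverse, global convergence, division-free iteration, order of convergence, lower bound

## I. INTRODUCTION

Iterative methods for the generalized inverse $A^+$ are attractive because they can be assembled from matrix products. The known methods fall into two groups.

The first group contains the Newton–Schulz iteration $X_{k+1}=2X_k-X_kAX_k$ [2,3] and its higher-order relatives, whose efficiency is still being improved [4,5]. When the nonzero singular values lie in $[1/\kappa,1]$, Newton's iteration reaches relative error $\varepsilon$ in about $\log_2(\kappa^2\log(1/\varepsilon))$ steps. These methods need a suitable initial matrix.

The second group accepts any initial value. Xia, Chen and Shan [1] use the KKT equations

$$X=A^TAY,\qquad (A^TA)^2Y=A^T, \tag{1}$$

and prove convergence from every initial $Y$. Their basic scheme divides to obtain its step lengths, and their accelerated scheme is a linear iteration with a precomputed inverse. Their comparison records a trade-off: Newton's iteration is faster, but it depends on its start. Can a method made of sums and products have both advantages? It could be nonlinear, of any degree, and could carry any number of auxiliary matrices.

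We prove that it cannot, and we find the exact speed that remains possible. Throughout, constants are real algebraic numbers, which includes all floating-point numbers. For iterations that do not end exactly, the results are as follows.

- **Global convergence excludes every order greater than one** at almost every start, whatever is being computed. With $N$ variables and a fixed point, the worst-case error near that point is at least $\exp(-Ck^N)$. The exponent $N$ is sharp (Theorem 2 and Example 1).
- **For $A^+$, memory determines speed.** With $s$ stored matrices that converge, and for $\|A\|_2\le1$, the best possible worst-case error is $\exp(-\Theta(k^s))$. The lower bound concerns algebraic data outside finitely many singular values (Theorems 3 and 4).
- **The cost is a power of $\kappa$.** Given Hu's theorem [6], a globally convergent method with $s$ stored matrices needs at least $c(\kappa\log(1/\varepsilon))^{1/(2s)}$ steps from the zero start. From that start, one of our methods needs at most $\lceil s(\kappa^4\log(\kappa^2/\varepsilon))^{1/s}\rceil$ steps.

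Earlier impossibility theorems of Wasilkowski [7] and McMullen [8] exclude global convergence for certain root-finding problems. Here global convergence is possible, and the issue is its speed. Kung [9] bounds the order by the number of operations per step, whereas our bounds allow any number of operations. Korshunov [10] shows that polynomial contraction automorphisms of $\mathbb C^d$ have bounded degree growth for $d=2$, and can have linear degree growth for $d\ge3$. We constrain only real orbits, and we do not assume invertibility. We know of no earlier general bound on the speed of globally convergent polynomial iterations.

The proof has two parts. The first shows that the degrees of the errors grow subexponentially. It combines standard height estimates with a classical idea, going back to Fekete [11], that a polynomial with integer coefficients cannot be small on a long interval. The second is a gap theorem for orders of vanishing at a fixed point, valid in every dimension (Theorem 1). Such orders were studied in dimension two by Favre and Jonsson [12] and by Gignac and Ruggiero [13]. The order barrier and the sharp exponents do not depend on [6].

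Section II fixes the model and the tools. Section III proves the general bounds, and Section IV applies them to $A^+$. Section V gives the matching algorithms, Section VI gives examples, and Section VII concludes.

## II. FORMULATIONS

A *division-free iteration with $N$ variables* is a pair of polynomial maps $F:\mathbb R^N\to\mathbb R^N$ and $g:\mathbb R^N\to\mathbb R$ with real algebraic coefficients. The state evolves by $z^{(k+1)}=F(z^{(k)})$. The polynomial $g$ measures the error, for example as the squared distance of the output from the answer. The error after $k$ steps is

$$e_k=g\circ F^k,\qquad\text{so that}\qquad e_{k+1}=e_k\circ F .$$

The data may enter the coefficients in any way, so preprocessing is free. Multistep methods and complex arithmetic are covered by enlarging $N$.

The iteration has *order greater than one at $z$* if $|e_k(z)|\le\exp(-\rho^k)$ for some $\rho>1$ and all large $k$. It *terminates* if some $e_k$ is the zero polynomial.

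The Zariski closures of the sets $F^k(\mathbb C^N)$ are irreducible and decreasing, and once two consecutive ones agree, all later ones agree. By dimension, they agree for $k\ge N$. Hence, for every polynomial $f$,

$$f\circ F^k=0\ \text{ for some }k\quad\Longrightarrow\quad f\circ F^N=0. \tag{2}$$

A *division-free matrix iteration with $s$ registers* stores $s$ matrices. For $A\in\mathbb R^{m\times n}$, each register has type $m\times m$, $m\times n$, $n\times m$ or $n\times n$. The new registers and the output $X^{(k)}$ are fixed expressions in $A$, the current registers and identity matrices. The expressions use sums, products, transposes and real algebraic scalar factors, and they make sense for all $m,n$.

We call such an iteration *globally convergent* if $X^{(k)}\to A^+$ for every $A$ with $\|A\|_2\le1$ and all initial registers. It has *convergent registers* if the registers also converge in all these cases, as the iterates in [1] do.

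We use four known results. In the first two, $p$ is a real polynomial of degree at most $D$ in $\nu$ variables.

**(T1)** (Brudnyi–Ganzburg [14].) If $Q\subset\mathbb R^\nu$ is a convex body and $E\subset Q$ has positive measure, then
$$\sup_Q|p|\le\Big(\frac{4\nu\operatorname{vol}Q}{\operatorname{vol}E}\Big)^{D}\sup_E|p| .$$

**(T2)** (Bernstein, Markov.) Every coefficient of $p$ has modulus at most $3^{\nu D}\sup_{[-1,1]^\nu}|p|$. On the cube $[-\delta,\delta]^\nu$ we have $\sup|\partial_ip|\le(D^2/\delta)\sup|p|$.

**(T3)** (Izumi–Rees [15,16].) Let $\mathcal T$ be a complete Noetherian local domain of positive dimension, and let $\operatorname{ord}$ denote the order with respect to its maximal ideal. There are a discrete valuation $v$ of its fraction field and a constant $C$ such that $\operatorname{ord}h\le v(h)\le C\operatorname{ord}h$ for all nonzero $h\in\mathcal T$.

**(T4)** (Hu [6, Corollary 1.2].) Let $f$ be a dominant rational self-map of a normal complex projective variety of dimension $d\ge2$ with ample class $\omega$. Put $\deg(f^k)=(f^k)^*\omega\cdot\omega^{d-1}$, computed on the normalized graph. If $\deg(f^k)^{1/k}\to1$, then $\deg(f^k)=O(k^{2(d-1)})$.

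Result (T4) comes from a recent preprint, and each statement that uses it is marked.

## III. SPEED LIMITS FOR GLOBALLY CONVERGENT ITERATIONS

In Lemmas 1–3, $F$ and $g$ may depend polynomially on one parameter $a$, which the iteration leaves unchanged. The total number of variables is $\nu=N$ or $\nu=N+1$. We assume that no $e_k$ is zero, and write

$$d_k=\deg_ze_k,\qquad D_k=\text{total degree of }e_k,\qquad S_k=1+d_0+\dots+d_k .$$

**Lemma 1.** *There is a constant $C$ with the following properties.*

*(i) $D_k\le CS_k$, and every nonzero coefficient of $e_k$ has modulus at least $e^{-CS_k}$.*

*(ii) If there is no parameter and $F(0)=0$, then every nonzero coefficient of $e_k$ of degree $\mu$ has modulus at least $e^{-C(1+k\mu)}$.*

*Proof.* The coefficients of $F$ and $g$ lie in a number field, of degree $t$ say. Choose an integer $q\ge1$ such that $qF$ and $qg$ have algebraic integer coefficients. Let $L\ge1$ bound the $\ell^1$ norms of the coefficient vectors of all conjugates of $g,F_1,\dots,F_N$.

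Substitute $F$ into a polynomial of $z$-degree at most $d$. The total degree rises by at most $d\deg F$. A common denominator is multiplied by at most $q^d$, and the $\ell^1$ norm of each conjugate by at most $L^d$.

Apply this to $e_{j+1}=e_j\circ F$ for $j<k$. We obtain $D_k\le CS_k$. Moreover, if $c\neq0$ is a coefficient of $e_k$, then $q^{S_k}c$ is an algebraic integer whose conjugates have modulus at most $(qL)^{S_k}$. The product of these conjugates is a nonzero integer, so $|c|\ge(qL)^{-tS_k}$.

If $F(0)=0$, the terms of degree at most $\mu$ in $e_{j+1}$ depend only on the terms of degree at most $\mu$ in $e_j$. Repeating the argument for these truncations replaces $S_k$ by $1+k\mu$. ∎

**Lemma 2.** *Let $\Omega$ be the set of real points at which the sequence $(e_k)$ is bounded. Suppose either that there is no parameter and*

$$\limsup_{R\to\infty}R^{1-N}\operatorname{vol}\big(\Omega\cap[-R,R]^N\big)=\infty, \tag{3}$$

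*or that there is a parameter and $\Omega\supset[-1,1]\times\mathbb R^N$. Then $S_k=e^{o(k)}$.*

*Proof.* Let $Q_R=[-R,R]^N$ in the first case, and $Q_R=[-1,1]\times[-R,R]^N$ in the second. Put $\theta=\operatorname{vol}(\Omega\cap Q_R)/\operatorname{vol}Q_R$. In both cases $R\theta$ takes arbitrarily large values.

Fix $R$ with $R\theta>1$. The set $\Omega$ is the increasing union of the closed sets $\{\sup_k|e_k|\le M\}$. For some $M\geq1$, one of them fills at least the fraction $\theta/2$ of $Q_R$. By (T1),

$$\sup_{Q_R}|e_k|\le(8\nu/\theta)^{D_k}M\qquad\text{for all }k .$$

Choose a nonzero coefficient of $e_k$ of $z$-degree $d_k$. Lemma 1(i), together with (T2) applied after replacing $z$ by $Rz$, gives

$$R^{d_k}e^{-CS_k}\le3^{\nu D_k}(8\nu/\theta)^{D_k}M .$$

We have $D_k=d_k$ in the first case and $\theta=1$ in the second. Since $D_k\le CS_k$, both cases give

$$d_k\log(R\theta)\le C'S_k+\log M, \tag{4}$$

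where $C'$ does not depend on $R$ or $k$.

If $S_k$ is bounded, there is nothing to prove. Otherwise (4) gives $\limsup d_k/S_k\le C'/\log(R\theta)$, and the right side can be made arbitrarily small. Thus $S_{k-1}/S_k=1-d_k/S_k\to1$. ∎

**Lemma 3** (uses (T4)). *If $D_k=e^{o(k)}$, then $D_k=O(k^{2(\nu-1)})$.*

*Proof.* Regard the iteration as a polynomial self-map of $\mathbb C^\nu$. By (2), composition with this map is injective on the ring $\mathbb C[e_\nu,e_{\nu+1},\dots]$. It therefore extends to the fraction field $\mathbb K$.

As a subfield of a finitely generated field, $\mathbb K$ is generated by some $e_\nu,\dots,e_{\nu+r}$. Let $d\le\nu$ be its transcendence degree. If $d=0$, the $e_k$ are eventually constants, so assume $d\ge1$.

Let $V$ be the normalization of the closure of the image of these generators in $(\mathbb P^1)^{r+1}$, and let $\omega$ be the pullback of $\mathcal O(1,\dots,1)$. We obtain a dominant rational self-map $f$ of $V$. For $h\in\mathbb K$ put $\delta(h)=h^*\mathcal O(1)\cdot\omega^{d-1}$, computed on a model where $h$ is a morphism to $\mathbb P^1$. Then

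$$\deg(f^k)=\sum_{j=0}^r\delta(e_{\nu+j+k}). \tag{5}$$

We claim that $\delta(h)$ and the ordinary degree of $h$ are comparable, with constants independent of $h$. Completing a transcendence basis gives a dominant, generically finite rational map $\mathbb P^\nu\dashrightarrow V\times\mathbb P^{\nu-d}$. On a resolution, the pullbacks $H$ and $H'$ of $\mathcal O(1)$ and $\omega+\mathcal O(1)$ are nef and big. Hence $cH-H'$ and $cH'-H$ are pseudo-effective for some $c$. On any higher model where $h$ is a morphism, $h^*\mathcal O(1)$ is nef, so its intersections with $H^{\nu-1}$ and $H'^{\,\nu-1}$ differ by a factor of at most $c^{\nu-1}$. The first is $\deg h$, and the second is a fixed positive multiple of $\delta(h)$. This proves the claim.

By (5), $\deg(f^k)^{1/k}\to1$. If $d=1$, then $f$ has degree one and $\deg(f^k)$ is constant. If $d\ge2$, apply (T4). In both cases (5) and the claim give the lemma. ∎

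The next theorem is the source of the sharp exponent. It needs no arithmetic hypothesis and no convergence hypothesis. We write $\operatorname{ord}$ for the order of vanishing at $0$, with $\operatorname{ord}0=\infty$.

**Theorem 1.** *Let $F$ be a formal self-map of $(\mathbb C^N,0)$ and let $f\in\mathbb C[[z_1,\dots,z_N]]$. Then one of the following holds.*

*(i) There is $j\ge1$ such that $\operatorname{ord}(f\circ F^k)\ge2^{\lfloor k/j\rfloor}$ for all $k$.*

*(ii) $\operatorname{ord}(f\circ F^k)=O(k^{N-1})$.*

*Proof.* Let $\mathcal O=\mathbb C[[z_1,\dots,z_N]]$, with maximal ideal $\mathfrak m$, and put $\phi h=h\circ F$.

*Step 1: a chain of invariant primes.* For a prime ideal $P$, let $v_P(h)=\sup\{l:h\in P^l\mathcal O_P\}$. This is a valuation, because $\mathcal O_P$ is a regular local ring.

Call $P$ invariant if $\phi^{-1}(P)=P$. In that case $\phi$ extends to a local endomorphism of $\mathcal O_P$, so $v_P(\phi^kh)$ is nondecreasing in $k$. It follows that

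$$P'=\{h\in\mathcal O:\ v_P(\phi^kh)\to\infty\}$$

is an invariant prime ideal contained in $P$. Put $P_0=\mathfrak m$ and $P_{i+1}=P_i'$. Since $\dim\mathcal O=N$, there is $r\le N$ with

$$P_0\supsetneq P_1\supsetneq\dots\supsetneq P_r=P_{r+1}.$$

*Step 2: the case $f\in P_r$.* The ideal $P=P_r$ is finitely generated and $P'=P$. Hence $\phi^j(P)\subset P^2\mathcal O_P$ for some $j\geq 1$. This gives $v_P(\phi^jh)\ge2v_P(h)$ for all $h$, and so $v_P(\phi^kf)\ge2^{\lfloor k/j\rfloor}$.

A partial derivative lowers $v_P$ by at most one. All derivatives of $h$ of order less than $v_P(h)$ therefore lie in $P\subset\mathfrak m$. Thus $\operatorname{ord}h\ge v_P(h)$, and (i) holds.

*Step 3: the case $f\notin P_r$.* If $r=0$, then $f$ is a unit and (ii) holds. Otherwise let $\operatorname{ord}_i$ be the order in the local ring $\mathcal O/P_i$. Since $\operatorname{ord}\le\operatorname{ord}_r$, it suffices to prove the following for $1\le i\le r$:

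$$f\notin P_i\quad\Longrightarrow\quad\operatorname{ord}_i(\phi^kf)=O(k^{i-1}). \tag{6}$$

We use induction on $i$. We may always replace $f$ by one of its iterates. Put

$$P=P_{i-1},\qquad\mathcal S=\mathcal O/P_i,\qquad\mathfrak p=P/P_i .$$

The $\mathfrak p$-adic order of $\phi^kf$ in $\mathcal S_{\mathfrak p}$ is nondecreasing, and we claim that it is bounded. If not, then for each $l$ there is $k$ with $\phi^kf\in(P^l+P_i)\mathcal O_P$. Since $P_i=P'$ is finitely generated, there is also $j$ with $\phi^j(P_i)\subset P^l\mathcal O_P$. Then $v_P(\phi^{k+j}f)\ge l$. As $l$ is arbitrary, $f\in P_i$, a contradiction.

We may thus assume that this order equals a constant $\mu$ for all $k$. For $i=1$ we have $\mathcal S_{\mathfrak p}=\mathcal S$, and (6) is proved.

Let $i\ge2$. The ring $\mathcal T=\mathcal O/P$ is a complete local domain of positive dimension. Let $K$ be its fraction field, and take $v$ from (T3). The induction hypothesis gives

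$$0\le v(\phi^kc)=O(k^{i-2})\qquad\text{for each nonzero }c\in\mathcal T. \tag{7}$$

The space $W=\mathfrak p^\mu\mathcal S_{\mathfrak p}/\mathfrak p^{\mu+1}\mathcal S_{\mathfrak p}$ is finite-dimensional over $K$, and $\phi$ acts on it semilinearly. Let $u_k\in W$ be the class of $\phi^kf$. Then $u_k\ne0$ and $u_{k+1}=\phi u_k$.

The vectors $u_k$ are linearly dependent. After clearing denominators and replacing $f$ by an iterate, we obtain

$$cu_0=c_1u_1+\dots+c_tu_t,\qquad c,c_1,\dots,c_t\in\mathcal T,\quad c\ne0,\quad t\ge1 .$$

Fix a basis of $W$, and let $v(u)$ be the least valuation of a coordinate of $u$. Applying $\phi^k$ to this relation gives

$$\min_{1\le j\le t}v(u_{k+j})\le v(u_k)+v(\phi^kc).$$

The numbers $w_k=\min_{0\le j<t}v(u_{k+j})$ therefore satisfy $w_{k+1}\le w_k+v(\phi^kc)$. By (7), $w_k\le Ck^{i-1}$ for $k\ge1$.

It remains to compare $w_k$ with $\operatorname{ord}_i$. Let $J=\mathcal S\cap\mathfrak p^\mu\mathcal S_{\mathfrak p}$, let $\pi:J\to W$ be the natural map, and let $\mathfrak n$ be the maximal ideal of $\mathcal S$. Since $J$ is finitely generated, $v\circ\pi$ is bounded below on $J$. By the Artin–Rees lemma, there is $l_0$ such that $J\cap\mathfrak n^l\subset\mathfrak n^{l-l_0}J$ for $l\ge l_0$. Also $v\ge1$ on the image of $\mathfrak n$ in $\mathcal T$. Together these facts give a constant $C_1$ such that

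$$\operatorname{ord}_i(h)\le v(\pi h)+C_1\qquad(h\in J).$$

Finally, $\operatorname{ord}_i(\phi^kf)$ is nondecreasing in $k$, so

$$\operatorname{ord}_i(\phi^kf)=\min_{0\le j<t}\operatorname{ord}_i(\phi^{k+j}f)\le w_k+C_1 .$$

This proves (6). ∎

We can now prove the main theorem.

**Theorem 2.** *Let $(F,g)$ be a division-free iteration with $N$ variables that does not terminate. Suppose that $(e_k(z))$ is bounded for every $z\in\mathbb R^N$, or merely that (3) holds.*

*(i) The starting points at which the order is greater than one form a set of measure zero.*

*(ii) If an open set $U\subset\mathbb R^N$ contains a fixed point of $F$, then there is $C$ such that*

$$\sup_{z\in U}|e_k(z)|\ge\exp(-Ck^N)\qquad\text{for all }k\ge1 .$$

*(iii) (Uses (T4).) There is $C$ such that, for almost every $z$, we have $|e_k(z)|\ge\exp(-Ck^{2N-1})$ for all large $k$.*

*Proof.* Lemma 2 gives $S_k=e^{o(k)}$.

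(i) and (iii). By Lemma 1(i) and (T2), $\sup_{[-1,1]^N}|e_k|\ge e^{-CS_k}$ for some $C$. Fix $R\ge1$ and put

$$E_k=\{z\in[-R,R]^N:\ |e_k(z)|<e^{-CS_k}k^{-2d_k}\}.$$

If $d_k=0$, this set is empty. Otherwise (T1) shows that it fills at most the fraction $4N/k^2$ of the cube. By the Borel–Cantelli lemma, almost every $z\in\mathbb R^N$ satisfies

$$|e_k(z)|\ge\exp(-CS_k-2d_k\log k)\qquad\text{for all large }k .$$

The quantity $CS_k+2d_k\log k$ is $e^{o(k)}$, which proves (i). By Lemma 3 it is $O(k^{2N-1})$, which proves (iii).

(ii) The fixed points of $F$ form a real algebraic set defined over the real algebraic numbers. By Tarski's transfer principle, points with algebraic coordinates are dense in this set. After an algebraic translation we may therefore assume that $F(0)=0$ and $[-\delta,\delta]^N\subset U$, with $0<\delta\le1$.

Let $\mu_k=\operatorname{ord}e_k$. Since $e_k$ is a nonzero polynomial, $\mu_k\le d_k=e^{o(k)}$. This excludes alternative (i) of Theorem 1, so $\mu_k=O(k^{N-1})$.

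Choose a nonzero coefficient $c$ of $e_k$ of degree $\mu_k$. Lemma 1(ii) and $\mu_k$ applications of Markov's inequality give

$$e^{-C(1+k\mu_k)}\le|c|\le\big((1+d_k)^2/\delta\big)^{\mu_k}\sup_U|e_k| .$$

Both $k\mu_k$ and $\mu_k\log(1+d_k)$ are $O(k^N)$, and (ii) follows. ∎

**Remark 1.** The contrapositive of (i) limits the basin of every fast method. Suppose that a non-terminating division-free iteration has order greater than one on a set of positive measure. Then the starts in $[-R,R]^N$ with bounded error have volume $O(R^{N-1})$. A uniformly random start in that cube gives an unbounded error with probability $1-O(1/R)$.

## IV. LOWER BOUNDS FOR THE GENERALIZED INVERSE

Theorem 2 applies to matrix iterations with $N$ equal to the number of stored entries. It applies even if traces, inner products or individual entries are used. For the matrix iterations of Section II, the exponent depends only on the number of registers.

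**Theorem 3.** *Consider a globally convergent division-free matrix iteration with $s$ registers. There is a finite set $\Sigma\subset[0,1]$ such that (i) and (ii) hold whenever $A$ has algebraic entries, $\|A\|_2\le1$, and some singular value of $A$ is outside $\Sigma$.*

*(i) For almost all initial registers, the convergence $X^{(k)}\to A^+$ does not have order greater than one.*

*(ii) If the iteration has convergent registers, there are a bounded set of initial registers and a constant $C$ such that, over this set,*

$$\sup\|X^{(k)}-A^+\|_2\ge\exp(-Ck^s)\qquad\text{for all }k\ge1 .$$

*Furthermore, there is $c>0$, depending only on the iteration, with the following property.*

*(iii) (Uses (T4).) Let $\kappa\ge2$, $0<\varepsilon\le1/2$ and $k\ge1$. Suppose that, from zero initial registers, $\|X^{(k)}-A^+\|_2\le\varepsilon\|A^+\|_2$ for all $2\times2$ matrices with singular values in $[1/\kappa,1]$. Then*

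$$k\ge c\,\big(\kappa\log(1/\varepsilon)\big)^{1/(2s)} .$$

*Proof.* For $1\times1$ data $a$, the formulas define a polynomial map $F(a,z)$ with $z\in\mathbb R^s$, and an output $x_k(a,z)$. Put

$$e_k(a,z)=1-a\,x_k(a,z).$$

Then $e_k(0,z)=1$, and $e_k(a,z)\to0$ for $0<|a|\le1$. Let $\Sigma$ consist of $0$ and the roots in $[0,1]$ of the nonzero polynomial $a\mapsto e_s(a,0)$. By (2), the scalar iteration does not terminate for $a\in[0,1]\setminus\Sigma$.

Let $\sigma\notin\Sigma$ be a singular value of $A$. It is algebraic, and in singular bases $A=\sigma\oplus A'$. Sums, products and transposes respect these bases and this block form. If the registers start as $z_i\oplus0$, their first blocks therefore follow the scalar iteration with $a=\sigma$. Hence

$$\|X^{(k)}-A^+\|_2\ge|x_k(\sigma,z)-1/\sigma|\ge|e_k(\sigma,z)| . \tag{8}$$

(i) The entries of $A^+$ are algebraic. The full iteration with error $\|X^{(k)}-A^+\|_F^2$ is thus a division-free iteration, and (8) shows that it does not terminate. Apply Theorem 2(i).

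(ii) The limit of a scalar orbit is a fixed point of $F(\sigma,\cdot)$. Apply Theorem 2(ii) with $N=s$ to a bounded neighborhood of that point, and use (8).

(iii) Lemmas 2 and 3, with parameter $a$ and $\nu=s+1$, give $D_k\le Ck^{2s}$ for $k\ge1$. The hypothesis for $A=\operatorname{diag}(a,1)$ gives $|e_k(a,0)|\le\varepsilon$ whenever $1/\kappa\le|a|\le1$.

Write the even part of $e_k(a,0)$ as $p(a^2)$. Then $p(0)=1$, $\deg p\le D_k/2$, and $|p|\le\varepsilon$ on $[\kappa^{-2},1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$1\le\varepsilon\Big(\frac{\kappa+1}{\kappa-1}\Big)^{D_k/2}\le\varepsilon\,e^{2D_k/\kappa}.$$

Thus $Ck^{2s}\ge D_k\ge\frac{\kappa}{2}\log(1/\varepsilon)$. ∎

## V. ACCELERATION SCHEME

We now attain the exponent $s$. The starting point is the KKT formulation (1) of [1]. Put $B=(A^TA)^2$. We compute a matrix $Y_s$ for which $Y_sA^T$ approximately solves the second equation of (1). The resulting expression of $A^+$ through an inner inverse is of Zlobec's type [17].

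Newton's iteration uses each iterate as its own preconditioner. Here each register is preconditioned by the preceding one.

**Iterative algorithm (I).** Choose arbitrary $Y_1^{(0)},\dots,Y_s^{(0)}\in\mathbb R^{n\times n}$, and let $Y_0^{(k)}=I$ for all $k$. For $k=0,1,\dots$

(i) Compute, simultaneously for $i=1,\dots,s$,
$$Y_i^{(k+1)}=Y_i^{(k)}+H_i^{(k)}\big(I-BY_i^{(k)}\big),\qquad H_i^{(k)}=Y_{i-1}^{(k)} .$$

(ii) Output $X^{(k)}=A^TA\,Y_s^{(k)}A^T$.

**Iterative algorithm (II).** Proceed in the same way, with $H_i^{(k)}=Y_{i-1}^{(k)}BY_{i-1}^{(k)}$.

The updates cost at most $2s$ and $3s$ matrix products, respectively. For $A=0$ both algorithms output $0$, and the registers of (II) are constant.

**Theorem 4.** *Let $A\neq0$ have any size and rank, with $\|A\|_2\le1$ and smallest nonzero singular value $\tau$. Let $\|Y_i^{(0)}\|_2\le R$ for $1\le i\le s$.*

*(i) Algorithm (I) satisfies*

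$$\|X^{(k)}-A^+\|_2\le\tau^{-2}\exp\Big(-\tau^4\binom ks+\log(1+R)\sum_{j<s}\binom kj\Big).$$

*In particular, let $\kappa\ge2$, $\tau\ge1/\kappa$ and $0<\varepsilon\le1/2$. From the zero start, $\lceil s(\kappa^4\log(\kappa^2/\varepsilon))^{1/s}\rceil$ steps give relative error at most $\varepsilon$.*

*(ii) In algorithm (II) all registers converge. There are $c>0$ and $k_0$, depending only on $\tau,R,s$, such that*

$$\|X^{(k)}-A^+\|_2\le\exp(-ck^s)\qquad\text{for }k\ge k_0 .$$

*Proof.* Let $\mathcal R=\operatorname{range}(A^T)=\operatorname{range}(B)$. Each matrix $I-BY_i^{(k)}$ maps $\mathcal R$ into itself. Denote its restriction to $\mathcal R$ by $E_i^{(k)}$.

We have $A^TA=(A^TA)^+B$ and $A^+=(A^TA)^+A^T$. Therefore

$$X^{(k)}-A^+=-(A^TA)^+E_s^{(k)}A^T,\qquad\|X^{(k)}-A^+\|_2\le\tau^{-2}\|E_s^{(k)}\|_2 . \tag{9}$$

Both algorithms satisfy

$$I-BY_i^{(k+1)}=\big(I-BH_i^{(k)}\big)\big(I-BY_i^{(k)}\big). \tag{10}$$

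(i) Here (10) gives $E_i^{(k+1)}=E_{i-1}^{(k)}E_i^{(k)}$. Also $\|E_0^{(k)}\|_2=1-\tau^4\le e^{-\tau^4}$ and $\|E_i^{(0)}\|_2\le1+R$. Induction with Pascal's rule yields

$$\|E_i^{(k)}\|_2\le\exp\Big(-\tau^4\binom ki+\log(1+R)\sum_{j<i}\binom kj\Big).$$

Now use (9). The step count follows from $R=0$, $\|A^+\|_2\ge1$, and $\binom ks\ge(k/s)^s$ for $k\ge s$.

(ii) Here the restriction of $I-BH_i^{(k)}$ to $\mathcal R$ is $E_{i-1}^{(k)}(2I-E_{i-1}^{(k)})$. For $i=1$ its norm is $1-\tau^8<1$, so $E_1^{(k)}$ decays geometrically.

Let $i\ge2$, and suppose that $\|E_{i-1}^{(k)}\|_2\le\exp(-ck^{i-1})$ for large $k$. Then (10) gives

$$\|E_i^{(k+1)}\|_2\le3\exp(-ck^{i-1})\,\|E_i^{(k)}\|_2 .$$

Multiplying these inequalities gives $\|E_i^{(k)}\|_2\le\exp(-c'k^i)$ for large $k$. All constants depend only on $\tau,R,s$. The error bound follows from (9).

It remains to prove that the registers converge. Let $\Pi$ be the orthogonal projector onto $\mathcal R$, and put $Z_i^{(k)}=BY_i^{(k)}(I-\Pi)$. The columns of $Z_i^{(k)}$ lie in $\mathcal R$, and $Z_0^{(k)}=0$. Omitting the superscript $k$ on the right, we have

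$$Z_i^{(k+1)}=(I-BH_i)Z_i+BY_{i-1}Z_{i-1},$$

$$Y_i^{(k+1)}-Y_i^{(k)}=H_iE_i\Pi+Y_{i-1}Z_{i-1}-H_iZ_i .$$

Assume inductively that $Y_{i-1}^{(k)}$ converges and that $Z_{i-1}^{(k)}$ decays geometrically. On $\mathcal R$, the norm of $I-BH_i^{(k)}$ is eventually at most a constant less than one. The first identity then shows that $Z_i^{(k)}$ decays geometrically. The second shows that the increments of $Y_i^{(k)}$ do so too. Hence $Y_i^{(k)}$ converges. ∎

Algorithm (II) meets all the hypotheses of Theorem 3(ii), so the exponent $s$ there is exact. Algorithm (I) shows that the exponent of $\kappa$ in Theorem 3(iii) has the correct order $1/s$.

## VI. ILLUSTRATIVE EXAMPLES

**Example 1.** Let

$$F(z)=(z_1/2,\ z_1z_2,\ \dots,\ z_{N-1}z_N),\qquad g=z_N .$$

Then $e_k$ is $2^{-\binom kN}$ times a monomial of degree $\sum_{j<N}\binom kj$. All orbits converge to $0$. On each bounded set the error is at most $\exp(-ck^N)$ for large $k$. The exponents in Theorem 1(ii) and Theorem 2(ii) are therefore both attained.

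**Example 2.** The main hypotheses of Theorem 2 are needed.

- With a division, $z\mapsto z^2/(1+z^2)$ converges to $0$ quadratically from every real start.
- The polynomial map $(z_1,z_2)\mapsto(z_2^2,0)$ with $g=z_1$ converges globally, but it terminates.
- The map $z\mapsto(z_1^2,z_2,\dots,z_N)$ with $g=z_1$ converges quadratically on the slab $|z_1|<1$. The volume bound in Remark 1 is thus sharp.

**Example 3.** The $6\times4$ matrix of rank two in [1, Example 1] has nonzero singular values $\sqrt{34}$ and $\sqrt6$. Divide it by $6$, so that $\tau^2=1/6$.

By (9) and (10), algorithm (I) from the zero start has relative error exactly $(35/36)^{\binom ks}$ in the spectral norm. Newton's iteration from $X_0=A^T$ has relative error $(5/6)^{2^k}$. Table I is derived from these formulas and refers to exact arithmetic.

**TABLE I.** Steps needed in Example 3

| Method | Converges from every start | Error $10^{-8}$ | Error $10^{-16}$ |
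|---|---|---|---|
| Algorithm (I), $s=1$ | yes | 654 | 1308 |
| Algorithm (I), $s=2$ | yes | 37 | 52 |
| Algorithm (I), $s=3$ | yes | 17 | 21 |
| Algorithm (I), $s=4$ | yes | 13 | 15 |
| Newton | no | 7 | 8 |

## VII. CONCLUSION

The trade-off observed in [1] cannot be removed by any non-terminating division-free iteration with algebraic constants. Such an iteration can converge from every start, or it can have order greater than one on a set of positive measure, but it cannot do both. When the state converges, the best worst-case number of correct digits is a power of the number of steps. The exponent is the number of stored variables, or of stored matrices in the case of $A^+$.

Four questions are left open.

1. The proofs do not cover transcendental constants.
2. The sharp exponent $N$ is proved for the worst case near a fixed point. For almost every individual start we obtain only $2N-1$.
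3. The optimal exponent of $\kappa$ is located only between $1/(2s)$ and $4/s$.
4. Our algorithms need the scaling $\|A\|_2\le1$. We do not know whether some division-free matrix iteration converges from every start for all $A$ without it.
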